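# Unbounded Non-Additivity in Dense Coding Assisted by Noisy Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Winter [arXiv:2402.13194] gave a single-letter lower bound, of Gel'fand-Pinsker type, on the private capacity of a channel assisted by a shared quantum state. On numerical evidence, they named the ideal channel as a case where it beats plain modulation of the state. We show that for the ideal channel this improvement is unbounded. For every $k$ there is a $4\times 6$ state such that no modulation of $k$ copies gives a dense coding advantage, although the single-letter bound does. In larger dimensions, the advantage of $k$ copies can be arbitrarily small while that of the bound is arbitrarily large. In local dimension $d$, the bound can exceed the one-copy rate by $\Omega((\log d)^{1/3})$ bits. By duality, the entanglement of purification can exceed its regularisation by $\Omega((\log d)^{1/3})$ ebits. All proofs are analytic.

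## I. Introduction

Shared entanglement raises the classical capacity of a noiseless quantum channel [2]. For a noisy shared state, the gain from modulating one copy at a time is the dense coding advantage $\Delta$. Modulating many copies jointly gives its regularisation $\Delta^{(\infty)}$ [3], [4], [5]. Horodecki and Piani [5] observed that these quantities are dual to the entanglement of purification $E_P$ and its regularisation [6].

Cai and Winter [1] placed this problem in the setting of wiretap channels assisted by noisy correlation. Their coding theorem is designed to converge faster than the multi-letter formula obtained from modulations. Their example of a strict improvement is the ideal channel. There the theorem corresponds to the ensemble bound of Chen and Winter [7], which had given numerical evidence that $E_P$ is not additive.

Non-additivity has since been proved by Krohn-Grimberghe [8]. See also Baghali Khanian and Negari [9] for Werner states, and [10] for Rényi entropies. We are not aware of an earlier family of states with an unbounded violation, or of a state with $\Delta=0<\Delta^{(\infty)}$.

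Here we construct both, and in each case the gain is achieved by the single-letter bound of [1]. No fixed number of letters of the modulation formula approximates that bound to within an additive constant. In fixed dimension, no fixed number of letters even detects whether the state is useful. The latter is a dense coding analogue of a theorem of Cubitt *et al.* [11] on the quantum capacity.

Several ingredients are borrowed. The construction exploits the difference between the entropy of a measurement outcome and the information it carries [12]. That a widely spread spectrum obstructs one-shot protocols is familiar from entanglement dilution [13] and quantum Huffman coding [14]. We use pinching with a rounded spectrum as in [15], and a perturbative argument in the spirit of [16].

Section II describes the rates to be compared, and Section III collects three tools. Section IV contains the construction, the theorem and its proof. Section V draws the consequences for $E_P$.

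## II. Communication scenario

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. Alice, Bob and Eve share one copy of a pure state $\zeta^{A'B'E'}$ for each use of the ideal channel $\mathrm{id}_A$. This channel gives $A$ to Bob and nothing to Eve.

Alice encodes by applying a message-dependent cptp map, called a *modulation*, to her shares. This leaves Eve's state unchanged, so the assisted private capacity of [1] equals the assisted classical capacity. It is given by
$$
P(\mathrm{id}_A,\zeta)=\sup_k P_k,\qquad P_k=\frac1k\sup I(U:A^kB'^k), \tag{1}
$$
where the inner supremum is over ensembles of modulations $\mathcal E_u:A'^k\to A^k$.

**Definition 1.** The *entanglement of purification* of $\zeta^{B'E'}$ and the *dense coding advantage* of $\zeta^{A'B'}$ are
$$
E_P(\zeta^{B'E'})=\min_\Omega S(AB'),\qquad \Delta(\zeta)=\max_\Omega I(A\rangle B')=S(B')-E_P(\zeta^{B'E'}). \tag{2}
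$$
Here $I(A\rangle B')=-S(A|B')$, and $\Omega:A'\to A$ ranges over cptp maps with arbitrary output system. The regularisations are $\Delta^{(\infty)}(\zeta)=\sup_k\frac1k\Delta(\zeta^{\otimes k})$ and $E_P^{(\infty)}=S(B')-\Delta^{(\infty)}$.

Since Alice may discard copies, $\Delta(\zeta^{\otimes k})$ is non-negative and non-decreasing in $k$. Subadditivity of the entropy gives
$$
P_k\le\log|A|+\tfrac1k\Delta(\zeta^{\otimes k}). \tag{3}
$$

The coding theorem [1, Thm. 5] is stated for ensembles of Choi states whose reference marginal is correct on average. These are the Choi states of instruments $\{\mathcal E_u:A'\to A\}$, that is, of completely positive maps whose sum preserves the trace. For pure $\zeta$, the reference system is isometric to the support of $\zeta^{B'E'}$. For the ideal channel, the theorem therefore states that
$$
P(\mathrm{id}_A,\zeta)\ge I(U:AB')-I(U:B'E') \tag{4}
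$$
for every instrument, evaluated on $\sum_u|u\rangle\langle u|\otimes(\mathcal E_u\otimes\mathrm{id})\zeta$.

**Definition 2.** The *Gel'fand-Pinsker advantage* is
$$
\Gamma(\zeta)=\sup_{A,\{\mathcal E_u\}}\big[I(U:AB')-I(U:B'E')-\log|A|\big].
$$

Take an instrument with outcome $X$, and follow it by a uniformly random Weyl unitary on $A$. Let $U$ consist of $X$ and the label of the unitary. Then $I(U:AB')=\log|A|+S(B')-S(AB'|X)$ and $I(U:B'E')=I(X:B'E')$. As $S(B')\ge S(B'|X)$, we obtain
$$
\Gamma(\zeta)\ge -S(A|B'X)-I(X:B'E'). \tag{5}
$$
Taking $X$ trivial, and combining (1), (3) and (4), gives
$$
\Delta(\zeta)\le\Gamma(\zeta)\le\Delta^{(\infty)}(\zeta). \tag{6}
$$

## III. Preliminaries

We write $H$ for the Shannon entropy and $h$ for the binary entropy. For a vector $|v\rangle$, the symbol $v^X$ denotes the marginal of $|v\rangle\langle v|$ on $X$.

*Dimension bound* [6]. The entropy $S(AB')$ is concave in $\Omega$, so it is minimised by an extreme channel. Such a channel has at most $|A'|$ Kraus operators [17], and its outputs lie in a space of dimension at most $|A'|^2$. Hence the optimum in (2) is attained by an isometry $V:A'\to AF$ with $|A|=|A'|^2$ and $|F|=|A'|$, followed by discarding $F$.

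*Continuity* [18, Lemma 2]. If $\frac12\|\rho^{QX}-\sigma^{QX}\|_1\le\varepsilon\le1$, then
$$
|S(Q|X)_\rho-S(Q|X)_\sigma|\le2\varepsilon\log|Q|+(1+\varepsilon)h\Big(\frac{\varepsilon}{1+\varepsilon}\Big)\le 2\varepsilon\log|Q|+2. \tag{7}
$$

*Differentiability.* The function $s(v)=-\operatorname{Tr}v^X\log v^X$ is continuously differentiable on $X\otimes X'$, regarded as a real vector space. At a vector with Schmidt decomposition $\sum_j\alpha_j|a_j\rangle|b_j\rangle$, $\alpha_j>0$, its gradient is
$$
\nabla s(v)=-2\sum_j\alpha_j\log(e\alpha_j^2)\,|a_j\rangle|b_j\rangle. \tag{8}
$$
To see this, replace $v^X$ by $v^X+t\mathbf 1$ with $t>0$. The resulting function is smooth, and its gradient is (8) with $\alpha_j^2+t$ in place of $\alpha_j^2$. As $t\to0$, both the function and its gradient converge uniformly on bounded sets.

## IV. Main result

All our examples belong to one family. Alice holds halves of $n$ maximally entangled pairs, and the other half of each pair goes at random to Bob or to Eve. She also holds a probe, which carries a little information about where they went.

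**Definition 3.** Fix integers $n,g\ge1$, a strictly positive distribution $p$ on $\{0,1\}^n$, and $\kappa,\gamma\ge0$ with $\kappa+\gamma\le1$.

Let $y$ be uniform on $\{\pm1\}^n$. Given $y$, let the random set $r\subseteq[n]$ contain each $i$ independently with probability $(1+\kappa y_i-\gamma)/2$. Denote the joint law by $\mu(y,r)$. The *probe* is the $n$-qubit state
$$
|\pi_y\rangle^K=\sum_{z\in\{0,1\}^n}\sqrt{p(z)}\Big(\prod_{i:z_i=1}y_i\Big)|z\rangle .
$$
Let $L_i=\mathbb C^{2^g}$ and $B_i\simeq E_i\simeq\mathbb C^{2^g}\oplus\mathbb C|\bot\rangle$, and let $\Phi$ be maximally entangled of rank $2^g$. Put
$$
|\zeta\rangle=\sum_{y,r}\sqrt{\mu(y,r)}\;|\pi_y\rangle^K|y\rangle^{B_0}|y\rangle^{E_0}\bigotimes_{i\in r}|\Phi\rangle^{L_iB_i}|\bot\rangle^{E_i}\bigotimes_{i\notin r}|\Phi\rangle^{L_iE_i}|\bot\rangle^{B_i}.
$$
The shares are $A'=KL$ with $L=L_1\cdots L_n$, $B'=B_0\cdots B_n$ and $E'=E_0\cdots E_n$.

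Thus $|A'|=2^{n(g+1)}$ and $|B'|=|E'|=(2^{g+1}+2)^n$. Both Bob and Eve can read off $(y,r)$, so this pair is classical in $\zeta^{A'B'}$. The power $\zeta^{\otimes k}$ is the member of the family with parameters $kn$ and $p^{\otimes k}$, and the same $g,\kappa,\gamma$.

Let $e_i$ be the $i$-th unit vector, and write $z^i=z\oplus e_i$. We give the edges of the cube $\{0,1\}^n$ the weights
$$
w(z,i)=\sqrt{p(z)p(z^i)},\qquad W=\sum_{i,z}w(z,i).
$$
Averaging over $y$ gives
$$
\mathbb E\,\pi_y=\sum_zp(z)|z\rangle\langle z|,\qquad \mathbb E\,y_i\pi_y=\sum_zw(z,i)|z\rangle\langle z^i|. \tag{9}
$$

**Remark 4.** The following picture motivates the construction, but is not used in the proofs. Take $n=g=1$ and the probe $\sqrt{1-\epsilon^2}|0\rangle\pm\epsilon|1\rangle$. Measuring it lets Alice guess $y$ with a bias of order $\epsilon$. She can then send her qubit only when Bob is more likely to hold its partner. The bound (5) charges only $h(\epsilon^2)=o(\epsilon)$ for this measurement. A modulation that performs it has to dispose of almost a full random bit. The work lies in showing that no coherent or collective modulation avoids such a cost.

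**Theorem 5.**

(i) *For every $k\ge1$ there is a pure state $\zeta$ with $|A'|=4$ and $|B'|=|E'|=6$ such that*
$$
\Delta(\zeta^{\otimes k})=0<\Gamma(\zeta).
$$

(ii) *For every $k\ge1$ and all $\delta,R>0$ there is a finite-dimensional pure state $\zeta$ such that*
$$
\Delta(\zeta^{\otimes k})\le\delta\qquad\text{and}\qquad\Gamma(\zeta)\ge R.
$$

(iii) *There is a constant $c>0$ such that, for every sufficiently large $d$, some pure state $\zeta$ with $|A'|,|B'|,|E'|\le d$ satisfies*
$$
\Gamma(\zeta)-\Delta(\zeta)\ge c\,(\log d)^{1/3}.
$$

By (6), each statement also holds with $\Delta^{(\infty)}$ in place of $\Gamma$. The proof uses three lemmas about the states of Definition 3. The first gives the achievable rate.

**Lemma 6.** $\;\Gamma(\zeta)\ge\frac g2(\kappa W-\gamma n)-H(p)$.

*Proof.* Alice measures the Pauli observable $\sigma_x$ on each qubit of $K$, obtaining $x\in\{\pm1\}^n$. She sends $L_i$ if $x_i=1$, and a fixed pure state in its place otherwise.

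Condition on $(x,y,r)$. Register $i$ contributes $0$ to the coherent information if $x_i=-1$. If $x_i=1$, it contributes $g$ when $i\in r$ and $-g$ when $i\notin r$. The variables $x$ and $r$ are independent given $y$. By (9), $\mathbb E x_i=0$ and $\mathbb E x_iy_i=\sum_zw(z,i)$. Hence
$$
-S(A|B'X)=g\sum_i\mathbb E\Big[\frac{1+x_i}2(\kappa y_i-\gamma)\Big]=\frac g2(\kappa W-\gamma n).
$$

Next, $\zeta^{KL}=\mathbb E\pi_y\otimes2^{-ng}\mathbf 1$, so $S(B'E')=H(p)+ng$. Immediately after the measurement, $LB'E'$ is pure given $x$, and $L$ is maximally mixed. So $S(B'E'|X)=ng$ and $I(X:B'E')=H(p)$. Now apply (5). ∎

We turn to upper bounds on $\Delta$. Fix an isometry $V:KL\to AF$. Let $Q_i$ denote the partner of $L_i$, whoever holds it. Write $Q=Q_1\cdots Q_n$, and $Q_r$ for the registers with index in $r$. Define unit vectors in $AFQ$ by
$$
|\omega_y\rangle=V|\pi_y\rangle|\Phi\rangle^{\otimes n},\qquad|v_z\rangle=V|z\rangle|\Phi\rangle^{\otimes n}.
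$$
In each of them $Q$ is maximally mixed. Since Bob holds $(y,r)$ classically, the coherent information achieved by $V$ is
$$
I(A\rangle B')=\mathbb E_{y,r}\big[I(A:Q_r)_{\omega_y}-S(A)_{\omega_y}\big]. \tag{10}
$$
We abbreviate
$$
J_i(\omega)=g-S(Q_i|AQ_{<i})_\omega,\qquad \bar I=\mathbb E\,I(A:F)_{\omega_y}.
$$
The next lemma shows that Alice pays for all correlation between the system she sends and the one she discards.

**Lemma 7.** *Every isometry $V$ satisfies*
$$
I(A\rangle B')\le\frac\kappa2\sum_i\mathbb E\,y_iJ_i(\omega_y)-\frac{1-\gamma}2\,\bar I-\gamma\,\mathbb E\,S(A)_{\omega_y}.
$$

*Proof.* Fix $y$. The $Q_i$ are independent and maximally mixed, so the chain rule and data processing give
$$
I(A:Q_r)=\sum_{i\in r}I(Q_i:AQ_{r\cap[i-1]})\le\sum_{i\in r}J_i,
$$
with equality for $r=[n]$. Averaging over $r$ yields
$$
\mathbb E_rI(A:Q_r)\le\frac\kappa2\sum_iy_iJ_i+\frac{1-\gamma}2I(A:Q).
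$$
As $\omega_y$ is pure, $I(A:Q)=2S(A)-I(A:F)$. Substitute both relations into (10). ∎

The central step reduces the optimisation over $V$ to a problem about angles on the cube.

**Lemma 8.** *Let $\gamma=0$ and $T>0$. There are a number $\bar I\ge0$ and angles $\theta_z\in[0,\pi/2]$, $z\in\{0,1\}^n$, such that*
$$
\sum_z\cos^2\theta_z\le2^T, \tag{11}
$$
$$
T\sum_zp(z)\sin^2\theta_z\le\bar I+2H(p)+5, \tag{12}
$$
$$
\Delta(\zeta)\le\frac{\kappa g}2\sum_{i,z}w(z,i)\cos(\theta_z-\theta_{z^i})-\frac{\bar I}2+\kappa\Big(n+\frac12\log(5ng)\Big). \tag{13}
$$

*Proof.* Take an optimal $V$ with $|A|=|A'|^2$, and let $\bar I$ be as above. By (9), the average state is $\sigma=\mathbb E\,\omega_y=\sum_zp(z)|v_z\rangle\langle v_z|$. We have
$$
\sigma^{AF}\le\sum_zv_z^{AF}=2^{-ng}VV^\dagger\le2^{-ng}\mathbf 1. \tag{14}
$$

*The angles.* Replace each eigenvalue $\lambda$ of $\sigma^A$ by the smallest integer power of two that is at least $\max(\lambda,1/|A|)$, and then divide by 4. The resulting operator $\tau^A>0$ satisfies
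$$
\operatorname{Tr}\tau^A\le1,\qquad-\operatorname{Tr}\sigma^A\log\tau^A\le S(A)_\sigma+2.
$$
It has $m\le\log|A|+1\le5ng$ distinct eigenvalues. Define $\tau^F$ from $\sigma^F$ in the same way, and set
$$
G=-\log(\tau^A\otimes\tau^F)-ng\,\mathbf 1,\qquad\text{so that}\qquad\operatorname{Tr}2^{-G}\le2^{ng}.
$$
Let $\Lambda$ be the spectral projector of $G$ for the eigenvalues at most $T$. Define the angles by $\cos\theta_z=\|\Lambda|v_z\rangle\|$. Since $\operatorname{Tr}\Lambda\le2^T\operatorname{Tr}2^{-G}\le2^{T+ng}$, inequality (14) gives (11).

*Proof of (12).* For all real $t$ we have $t+2^{-t}\ge\max(t,0)$. Hence $T(\mathbf 1-\Lambda)\le G+2^{-G}$. By (14), $\operatorname{Tr}\sigma^{AF}2^{-G}\le1$, and therefore
$$
T\sum_zp(z)\sin^2\theta_z\le S(A)_\sigma+S(F)_\sigma-ng+5.
$$
The probe ensemble has Holevo information $H(p)$. By data processing, $S(A)_\sigma\le\mathbb E\,S(A)_{\omega_y}+H(p)$, and likewise for $F$. Together with $S(AF)_{\omega_y}=ng$, this proves (12).

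*Proof of (13).* Let $\mathcal P$ be the pinching onto the eigenspaces of $\tau^A$. It is a uniform mixture of $m$ unitaries $U_j$ on $A$, and these do not change $J_i$. Consider the state with independent uniform classical registers $Y=y$ and $M=j$, and with quantum part $U_j\omega_yU_j^\dagger$. Conditioned on $Y_i=\pm1$, its marginal on $AQ$ is
$$
\rho_i^\pm=\mathbb E\big[\mathcal P(\omega_y^{AQ})\,\big|\,y_i=\pm1\big].
$$
By the definition of conditional mutual information,
$$
\mathbb E[J_i(\omega_y)\,|\,y_i=\pm1]=J_i(\rho_i^\pm)+\xi_i^\pm,\qquad \xi_i^\pm=I(Q_i:YM|AQ_{<i},Y_i=\pm1)\ge0.
$$
As $Y_i$ is a function of $Y$, the chain rule gives
$$
\sum_i\frac{\xi_i^++\xi_i^-}2\le\sum_iI(Q_i:YM|AQ_{<i})=I(Q:YM|A)\le n+\log m.
$$
Put $\varepsilon_i=\frac12\|\rho_i^+-\rho_i^-\|_1$. By (7), $J_i(\rho_i^+)-J_i(\rho_i^-)\le2g\varepsilon_i+2$. Consequently
$$
\sum_i\mathbb E\,y_iJ_i(\omega_y)\le g\sum_i\varepsilon_i+2n+\log m. \tag{15}
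$$

Let $O_i$ be the sign of $\rho_i^+-\rho_i^-$, taken to be $+1$ on the kernel. This is a unitary on $AQ$. Because of the pinching it commutes with $\tau^A$, so $\mathcal P(O_i)=O_i$. It does not act on $F$, so it also commutes with $\Lambda$. By (9),
$$
\varepsilon_i=\operatorname{Tr}\big(O_i\,\mathbb E\,y_i\omega_y\big)=\sum_zw(z,i)\langle v_{z^i}|O_i|v_z\rangle .
$$
Splitting both vectors along $\Lambda$ and $\mathbf 1-\Lambda$ gives
$$
|\langle v_{z^i}|O_i|v_z\rangle|\le\cos\theta_z\cos\theta_{z^i}+\sin\theta_z\sin\theta_{z^i}=\cos(\theta_z-\theta_{z^i}).
$$
Inserting this into (15) and applying Lemma 7 proves (13). ∎

*Proof of Theorem 5 (i).* Let $\zeta_\epsilon$ have the parameters
$$
n=g=1,\qquad p=(1-\epsilon^2,\epsilon^2),\qquad\kappa=\tfrac12,\qquad\gamma=\tfrac\epsilon2 .
$$
Its dimensions are as stated. Here $W=2\epsilon\sqrt{1-\epsilon^2}$, so Lemma 6 gives $\Gamma(\zeta_\epsilon)\ge\epsilon/4-o(\epsilon)$. This is positive for small $\epsilon$.

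Fix $k$, and suppose that $\Delta(\zeta_\epsilon^{\otimes k})>0$ along a sequence $\epsilon\to0$. Choose optimal isometries $V$ with the fixed output dimensions of Section III. Passing to a subsequence, we may assume that $V\to V^*$. Then $|v_z\rangle\to|v_z^*\rangle$ for every $z$, and $|\omega_y\rangle\to|v_0^*\rangle$ for every $y$.

*Step 1: in the limit, $A$ and $F$ are uncorrelated.* We have
$$
|\omega_y\rangle=|v_0\rangle+\epsilon\sum_{l=1}^ky_l|v_{e_l}\rangle+O(\epsilon^2).
$$
By Section III, $J_i=1+S(AQ_{<i})-S(AQ_{\le i})$ is a continuously differentiable function of the vector. The mean value theorem then gives
$$
\mathbb E\,y_iJ_i(\omega_y)=\epsilon a_i+o(\epsilon),\qquad a_i=\operatorname{Re}\langle\nabla J_i(v_0^*)|v_{e_i}^*\rangle .
$$
The coherent information is positive, so Lemma 7 implies
$$
\frac{1-\gamma}2\,\bar I+\frac\epsilon2\,\mathbb E\,S(A)_{\omega_y}\le\frac\epsilon4\sum_ia_i+o(\epsilon). \tag{16}
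$$
Letting $\epsilon\to0$ shows that $I(A:F)_{v_0^*}=0$.

*Step 2: in the limit, $A$ is pure.* Let $A_0$ and $F_0$ be the supports of the marginals of $v_0^*$ on $A$ and $F$. Its marginal on $AF$ has support $V^*(|0\rangle\otimes L)$. By Step 1 this marginal is a product, so
$$
V^*(|0\rangle\otimes L)=A_0\otimes F_0 .
$$
By (8), the gradients of $S(AQ_{<i})$ and $S(AQ_{\le i})$ at $v_0^*$ lie in $A_0\otimes F_0\otimes Q$. The vector $|v_{e_i}^*\rangle$ lies in $V^*(|e_i\rangle\otimes L)\otimes Q$, which is orthogonal to that space. Hence every $a_i$ vanishes. Dividing (16) by $\epsilon$ now gives $S(A)_{v_0^*}=0$.

*Step 3: a nearly pure $A$ gives no advantage.* Fix $y$. Let $1-\lambda$ be the largest eigenvalue of $\omega_y^A$, with eigenvector $|a\rangle$. By Step 2, $\lambda\to0$. The other eigenvalues sum to $\lambda$, so $S(A)\ge\lambda\log(1/\lambda)$.

Put $|\phi\rangle=\langle a|\omega_y\rangle\in FQ$. Then $\omega_y^{FQ}-|\phi\rangle\langle\phi|$ is positive and has trace $\lambda$. In particular, $\|\phi^F\|_\infty=\|\phi^Q\|_\infty\le2^{-k}$, and so $\|\omega_y^F\|_\infty\le2^{-k}+\lambda$. It follows that
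$$
I(A:Q)=S(A)+k-S(F)\le S(A)+\log(1+2^k\lambda)\le S(A)+2^{k+1}\lambda .
$$
Given $y$, the set $r$ is empty with probability at least $4^{-k}$. Therefore
$$
\mathbb E_rI(A:Q_r)-S(A)\le(1-4^{-k})I(A:Q)-S(A)\le2^{k+1}\lambda-4^{-k}\lambda\log\frac1\lambda .
$$
Far enough along the sequence, the right side is non-positive for all $y$. By (10), this contradicts $\Delta(\zeta_\epsilon^{\otimes k})>0$. Hence $\Delta(\zeta_\epsilon^{\otimes k})=0$ for all sufficiently small $\epsilon$. ∎

*Proof of Theorem 5 (ii).* We choose first $n$ and then $g$ large. Put $N=kn$, $\epsilon=1/N$ and $\beta=2\epsilon\sqrt{1-\epsilon^2}$. Let $\zeta$ have the parameters
$$
p=(1-\epsilon^2,\epsilon^2)^{\otimes n},\qquad\gamma=0,\qquad\kappa=\frac{2(R+1)}{g\beta n}.
$$
For large $g$ we have $\kappa\le1$. For large $n$ we have $H(p)\le H(p^{\otimes k})=Nh(N^{-2})\le1$. Since $W=n\beta$, Lemma 6 gives $\Gamma(\zeta)\ge R$.

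Apply Lemma 8 to $\zeta^{\otimes k}$, which has $N$ registers, with $T=\frac12\log N$. The string $0$ has probability at least $1-1/N\ge\frac12$. Hence (12), and (11) with the Cauchy-Schwarz inequality, give
$$
\sin\theta_0\le\sqrt{\frac{2(\bar I+7)}T},\qquad\frac1N\sum_i\cos\theta_{e_i}\le N^{-1/4}.
$$
For each $i$, the weights $w(z,i)$ sum to $\beta$. All but a fraction at most $1/N$ of this weight lies on $z\in\{0,e_i\}$. So
$$
\sum_zw(z,i)\cos(\theta_z-\theta_{z^i})\le\beta\Big(\sin\theta_0+\cos\theta_{e_i}+\frac1N\Big).
$$
Write $R'=\kappa g\beta N/2=k(R+1)$. Using $R'\sqrt{2\bar I/T}-\bar I/2\le R'^2/T$ in (13), we obtain
$$
\Delta(\zeta^{\otimes k})\le\frac{R'^2}T+R'\Big(\sqrt{\frac{14}T}+2N^{-1/4}\Big)+\kappa\Big(N+\frac12\log(5Ng)\Big).
$$
The first two terms do not depend on $g$, and their sum is at most $\delta/2$ for large $n$. With $n$ fixed, the last term is $O(g^{-1}\log g)$, which is at most $\delta/2$ for large $g$. ∎

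*Proof of Theorem 5 (iii).* Let $n$ be even and large. Take $\gamma=0$, $\kappa=\eta=1/100$, $g=2\cdot10^4\,n(n+1)$, and
$$
p(z)=(1-\eta)\,\delta_{z,0}+\frac{\eta}{n+1}\binom n{|z|}^{-1},
$$
where $|z|$ is the Hamming weight. Then $H(p)\le\eta n+1$. Apply Lemma 8 with $T=n/2$, and put
$$
D=\sum_{i,z}w(z,i)\big(1-\cos(\theta_z-\theta_{z^i})\big)\ge0 .
$$
Subtracting (13) from the bound of Lemma 6 gives
$$
\Gamma(\zeta)-\Delta(\zeta)\ge\frac{\kappa g}2D+\frac{\bar I}2-\frac n{50}-O(\log n). \tag{17}
$$
We show that one of the first two terms is at least $n/9-4$.

*Case 1: $\theta_0\ge\pi/4$.* Inequality (12) gives $(1-\eta)n/4\le\bar I+2\eta n+7$. Hence $\bar I/2\ge n/9-4$.

*Case 2: $\theta_0<\pi/4$.* Let $\bar\theta_\ell$ be the average of $\theta_z$ over the strings of weight $\ell$. There are at least $2^n/(n+1)$ strings of weight $n/2$. By (11), the average of $\cos^2\theta_z$ over them is at most $(n+1)2^{-n/2}$. Since $\pi/2-\theta\le\frac\pi2\cos\theta$ on $[0,\pi/2]$, we get $\bar\theta_{n/2}=\pi/2-o(1)$. For large $n$, therefore,
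$$
\bar\theta_{n/2}-\bar\theta_0\ge\tfrac34 .
$$

There are $\binom n\ell(n-\ell)=\binom n{\ell+1}(\ell+1)$ edges between Hamming weights $\ell$ and $\ell+1$. Each of them has
$$
w\ge\frac\eta{n+1}\left[\binom n\ell\binom n{\ell+1}\right]^{-1/2},
$$
and each occurs twice in $D$. The endpoints of a uniformly chosen such edge are uniform on their levels. Using $1-\cos t\ge t^2/3$ for $|t|\le\pi/2$, and then Jensen's inequality, we find
$$
D\ge\frac{2\eta}{3(n+1)}\sum_{\ell=0}^{n/2-1}\sqrt{(\ell+1)(n-\ell)}\;(\bar\theta_{\ell+1}-\bar\theta_\ell)^2 .
$$
Moreover,
$$
\sum_{\ell=0}^{n/2-1}\frac1{\sqrt{(\ell+1)(n-\ell)}}\le\sqrt{\frac2n}\,\sum_{j=1}^{n/2}\frac1{\sqrt j}\le2 .
$$
By the Cauchy-Schwarz inequality,
$$
D\ge\frac{\eta\,(\bar\theta_{n/2}-\bar\theta_0)^2}{3(n+1)}\ge\frac{3\eta}{16(n+1)},\qquad\text{so}\qquad\frac{\kappa g}2D\ge\frac{3n}{16}.
$$

In both cases (17) gives $\Gamma(\zeta)-\Delta(\zeta)\ge n/12$ for large $n$. All three local dimensions are at most $2^{n(g+2)}$, and $n(g+2)=\Theta(n^3)$. Taking the largest even $n$ with $n(g+2)\le\log d$ completes the proof. ∎

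## V. Discussion

For the ideal channel, relaxing the marginal constraint as in [1] can achieve with one letter what modulations cannot achieve with any prescribed number of letters. In part (i), the protocol of Lemma 6 uses an ideal qubit channel. By (3), the rates $P_1,\dots,P_k$ all equal the unassisted value of one bit, whereas (4) gives strictly more. In particular, the dense coding advantage can be superactivated. By part (ii), the rate (4) can exceed all of $P_1,\dots,P_k$ by any given number of bits.

By (2) and (6), Theorem 5 has the following consequences for $\rho=\zeta^{B'E'}$.

- For every $k$ there is a state $\rho$ of rank four on $\mathbb C^6\otimes\mathbb C^6$ with $E_P(\rho^{\otimes j})=jS(B')$ for all $j\le k$, but $E_P^{(\infty)}(\rho)<S(B')$.
- For every $k$, the difference $\frac1kE_P(\rho^{\otimes k})-E_P^{(\infty)}(\rho)$ is unbounded over finite-dimensional states.
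- For all large $d$ there is a state on $\mathbb C^d\otimes\mathbb C^d$ with $E_P(\rho)-E_P^{(\infty)}(\rho)\ge c(\log d)^{1/3}$.

The regularisation $E_P^{(\infty)}$ is the entanglement cost of preparing $\rho$ with sublinear communication [6]. Thus no fixed-letter entanglement of purification approximates this cost to within a dimension-independent constant.

The states in parts (i) and (ii) depend on $k$, and we have not determined $\Delta^{(\infty)}$ exactly for any of them. The exponent $1/3$ arises because Case 2 guarantees only a loss of order $g/n$, which must be comparable to the cost of order $n$ in Case 1. We leave open whether $\Gamma-\Delta$, or $E_P-E_P^{(\infty)}$, can be a constant fraction of $\log d$.
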